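# Sharp regularity of the value function in optimal execution with permanent price impact and no transaction cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sale of a long position over an infinite horizon. The price is a one-dimensional diffusion with smooth nondegenerate coefficients, trades have a smooth permanent impact from a class that contains the exponential impact, and there is no fixed transaction cost. Under a growth condition we prove that the value function is locally semiconvex, has a locally Lipschitz derivative in the price, and is differentiable outside countably many inventory levels. We then show that this regularity is sharp. For every impact in the class, we change an arithmetic Brownian motion on a compact price interval so that the marginal value of a share has infinitely many jumps, or a Cantor part, or an arbitrarily poor modulus of continuity. The value function without impact is unaffected by the change. Jumps also occur for an open set of models, some with real-analytic coefficients. Finally, within the same class, optimality of immediate liquidation always passes from the problem without impact to the problem with impact if and only if the marginal impact is convex in the price.

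## 1 Introduction

A trader who has to sell a large position needs to know what one more share is worth. She waits when this marginal value exceeds the market price, corrected for the effect of the sale on her remaining shares, and otherwise she sells. Explicit solutions of execution problems are usually found by assuming that the marginal value varies continuously with the position.

Optimal execution was formulated in discrete time in (Bertsimas and Lo, 1998; Almgren and Chriss, 2000). (Junca, 2010) considers an infinite horizon, a general diffusion and a general permanent impact. Without fixed cost, that paper characterizes the value function $V$ as the unique continuous viscosity solution of a Hamilton-Jacobi-Bellman equation. For exponential impact it shows that immediate liquidation is optimal exactly when it is optimal without impact. Its conclusions ask for the regularity of $V$. They suggest, on numerical evidence, that $V$ is better than continuous and that its regularity is tied to that of the value function $U$ of the problem without impact.

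Later results for related models point towards smoothness. (Guo and Zervos, 2015) obtain a classical solution for geometric Brownian motion with multiplicative impact. (Ferrari and Koch, 2021) do so for drifted Brownian motion and the Ornstein-Uhlenbeck process with additive impact. In the nonconvex finite-fuel problem of (De Angelis, Ferrari and Moriarty, 2015) the mixed second derivative jumps, but the value function is still $C^1$. (Chen and Qian, 2026) prove $C^{2,\alpha}$ regularity for a class of concave, uniformly elliptic singular control problems. Neither of these two properties is available here.

On the other hand, nondifferentiable value functions are known in other settings. (Guo and Tomecek, 2009) treat reversible investment with a running payoff that need not be smooth. (Colaneri, Eksi, Frey and Szölgyenyi, 2020) give a liquidation example with a pure jump price, a deadline and a bounded selling rate. The mechanism closest to ours comes from Hele-Shaw flow, where (Blank, Korten and Moore, 2009) observe that the pressure jumps in time when the fluid reaches a saturated patch. In our problem the inventory plays the role of time, and the advantage of waiting plays the role of the pressure. Choosing smooth data to produce a singular free boundary is an idea that goes back at least to (Schaeffer, 1977).

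In this paper we answer the regularity question for zero fixed cost and smooth nondegenerate data, with impact functions satisfying (2.1) below. Under a growth condition, which holds for the price processes in the examples of (Junca, 2010), the derivatives $V_{pp}$ and $V_{xp}$ are locally bounded and $V_{xx}$ is locally bounded below. Here $x$ is the inventory and $p$ the price. In the other direction, $V_x$ can reproduce the singularities of the inverse of a prescribed smooth nondecreasing function. This happens for every impact function, inside the continuation region, and without any change in $U$. Thus $V$ is indeed better than continuous, but $U$ does not determine its regularity. The model has no running payoff to design, so the examples must be built from the drift and the volatility, which depend on the price alone.

The paper is organized as follows. Section 2 describes the model and the growth condition. Section 3 proves the regularity theorem, and Section 4 constructs models with prescribed singularities. Section 5 identifies the impact functions that preserve immediate liquidation. Section 6 gives the examples and shows that jumps can be stable. We close with some conclusions.

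## 2 Impulse control model

Let $B$ be a Brownian motion with its augmented filtration, and fix a discount rate $\beta>0$. A *price model* is a pair $\mu,\sigma$ of smooth Lipschitz functions on $[0,\infty)$ with $\sigma>0$ on $(0,\infty)$. Smooth always means $C^\infty$. Between trades the price follows
$$dP_t=\mu(P_t)dt+\sigma(P_t)dB_t,$$
and it is absorbed at $0$. Its generator is $A=\frac12\sigma^2\partial_p^2+\mu\partial_p$.

A sale of $\zeta$ shares moves the price from $p$ to $\alpha(\zeta,p)$, where $\partial_\zeta\alpha=-\gamma(\alpha)$ and $\alpha(0,p)=p$. Throughout the paper the marginal impact $\gamma$ is smooth on $[0,\infty)$ and
$$\gamma(0)=0,\qquad \gamma>0\text{ on }(0,\infty),\qquad \gamma',\ (1+p)\gamma'',\ (1+p)\gamma'''\text{ are bounded}.\tag{2.1}$$
The exponential impact $\alpha=pe^{-\lambda\zeta}$ corresponds to $\gamma=\lambda p$.

A strategy consists of an almost surely finite number of sales $\zeta_n\ge0$ at ordered stopping times $\tau_n$, with $\zeta_n$ known at time $\tau_n$ and $\sum\zeta_n\le x$. Several sales may occur at the same time. Let $P_n$ be the price just after the $n$th sale. On $\mathcal O=(0,\infty)^2$ we define
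$$V(x,p)=\sup\mathbb E\sum_n e^{-\beta\tau_n}\zeta_nP_n .$$
This is the function $V^{(0)}$ of (Junca, 2010), which is identified there with the value of the singular control formulation. We also set
$$U(x,p)=x\sup_\tau\mathbb E[e^{-\beta\tau}P_\tau],\qquad W(x,p)=\int_0^x\alpha(\zeta,p)\,d\zeta ,$$
where $U$ refers to the unperturbed price. Many small sales at time $0$ give $V\ge W$, and we call $W$ the value of immediate liquidation.

### 2.1 Hamilton-Jacobi-Bellman equation

Write $Z=\partial_x+\gamma(p)\partial_p$, so that $ZW=p$. The equation of the problem is
$$\min\{\beta V-AV,\ ZV-p\}=0 .$$
We will use it through a minimality property.

A function $f\ge0$ on $(0,\infty)$ is *superharmonic* if it is locally Lipschitz and $(A-\beta)f\le0$ in distributions. It is *harmonic* where equality holds. For a finite $f\geq0$, superharmonicity is equivalent to $f(p)\ge\mathbb E_p[e^{-\beta\tau}f(P_\tau)]$ for all exit times $\tau$ from compact subintervals. It implies that $e^{-\beta t}f(P_t)$, with $f(0)=0$, is a supermartingale. These facts are the classical description of excessive functions by concavity; see (Dayanik and Karatzas, 2003).

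**Definition 2.1.** A finite Borel function $F\ge0$ on $[0,\bar x]\times(0,\infty)$ is a *supersolution* on $[0,\bar x]$ if each $F(x,\cdot)$ is superharmonic and
$$F(x,p)\ge W(\zeta,p)+F(x-\zeta,\alpha(\zeta,p)),\qquad 0\le\zeta\le x.\tag{2.2}$$

For locally Lipschitz $F$, (2.2) is equivalent to $ZF\ge p$ almost everywhere.

**Lemma 2.2.** *If there is a supersolution on $[0,\bar x]$, then $V$ is the least one.*

*Proof.* Let $F$ be a supersolution. Along any strategy, its discounted value is a supermartingale between sales. At the $n$th sale it drops by at least $e^{-\beta\tau_n}\zeta_nP_n$, because $W(\zeta,p)\ge\zeta\alpha(\zeta,p)$. Optional sampling and monotone convergence give $V\le F$.

The investor may wait until the price leaves a compact interval and then follow a nearly optimal strategy for the endpoint reached. Hence $V(x,\cdot)$ is superharmonic. She may also begin with $n$ sales of size $\zeta/n$, and letting $n\to\infty$ gives (2.2). Finally, $V$ is Borel because it is continuous in $p$ and monotone in $x$. ∎

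### 2.2 Growth condition

Let $z=\int dp/\gamma(p)$. By (2.1), $z$ ranges over $\mathbb R$, and we write $p(z)$ for the inverse. A sale of $\zeta$ shares changes $z$ into $z-\zeta$. Moreover
$$\frac{2\gamma^2}{\sigma^2}(A-\beta)=\mathcal L:=\partial_z^2+b\,\partial_z-c,\qquad b=\frac{2\mu\gamma}{\sigma^2}-\frac{d\gamma}{dp},\quad c=\frac{2\beta\gamma^2}{\sigma^2}.$$
Primes on $b$, $c$ and $\chi$ denote derivatives in $z$.

**Condition (G).** There are a nondecreasing $C^2$ function $\chi(z)\ge p(z)$, a continuous $\omega>0$ and a constant $C$ such that $\mathcal L\chi\le-\omega\chi$ and, whenever $|\tilde z-z|\le1$,
$$(\chi'/\chi)^2(z)+b'(\tilde z)^2+b''(\tilde z)^2+|c''(\tilde z)|\le C\omega(z).$$

Under (G), $x\chi$ is a supersolution, so
$$W\le V\le x\chi.\tag{2.3}$$

Let $\mathcal B$ be the class of price models for which $\mu,\sigma,1/\sigma$ and $(1+p)^j\mu^{(j)},(1+p)^j\sigma^{(j)}$, $j=1,2$, are bounded. It contains arithmetic Brownian motion and all the models that we construct. These models satisfy (G) with $\chi=e^{\theta p}/\theta$ and $\omega=\delta\gamma^2$, for small $\theta,\delta>0$. Indeed, (2.1) gives $|b'|+|b''|\le C\gamma$ and $|c''|\le C\gamma^2$, and $\log\gamma$ is Lipschitz in $z$.

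**Remark 2.3.** With exponential impact, geometric Brownian motion with drift rate below $\beta$ satisfies (G) with $\chi=p$ and constant $\omega$. The Ornstein-Uhlenbeck process with drift $a(m-p)$, $a>0$, satisfies it with $\chi=K+e^{\theta p^2}$ and $\omega=\delta p^2(1+p^2)$, for $0<\theta<a/\sigma^2$, large $K$ and small $\delta$.

## 3 Regularity

A function is *locally semiconvex* if near each point it becomes convex after adding a quadratic. Such a function is locally Lipschitz and has one-sided derivatives. We denote those of $V$ in $x$ by $V_x^-\le V_x^+$. Smooth changes of coordinates preserve local semiconvexity.

**Theorem 3.1.** *Assume (2.1) and (G). Then, in $\mathcal O$:*

1. *$V$ is locally semiconvex.*
2. *$V_p$ exists and is locally Lipschitz in $(x,p)$.*
3. *There is a countable set of inventory levels $x$ outside which $V$ is differentiable at $(x,p)$ for every $p$.*

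We prove the first statement by comparing $V$ with a geometric mean of perturbed copies of itself. Appendix A contains the computation behind this.

**Lemma 3.2.** *Let $\mathcal L\chi\le-\omega\chi$, with $\chi$ as above. Let $f_\pm>0$ be locally Lipschitz with $f_\pm''+b_\pm f_\pm'-c_\pm f_\pm\le0$, where $b_\pm,c_\pm$ are continuous. Put $\bar b=(b_++b_-)/2$ and $\bar c=(c_++c_-)/2$. If $0<\eta<1$ and*
$$\frac{(b_+-b_-)^2}{16}+\frac{(b-\bar b)^2}{4\eta}+|b-\bar b|\frac{\chi'}{\chi}+|c-\bar c|\le\eta\omega,\tag{3.1}$$
*then $(f_+f_-)^{(1-\eta)/2}\chi^\eta$ is superharmonic.*

### 3.1 Semiconvexity

We use the coordinates $(x,z)$ and fix $\bar x$. For $\epsilon_1,\epsilon_2$ with $\epsilon=|\epsilon_1|+|\epsilon_2|>0$ small, let
$$d(x)=\epsilon_1x+\epsilon_2,\qquad V_\pm(x,z)=V\big((1\pm\epsilon_1)x,\ z\pm d(x)\big),$$
$$F=e^{\eta}(V_+V_-)^{(1-\eta)/2}(x\chi)^\eta,\qquad \eta=K\epsilon^2 .$$
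We claim that $F$ is a supersolution on $[0,\bar x]$ if $K\ge1$ is large and $\epsilon$ is then small.

Apply Lemma 3.2 to $V_\pm(x,\cdot)$, with $b_\pm=b(\cdot\pm d(x))$ and $c_\pm=c(\cdot\pm d(x))$. By Taylor's formula and (G), the left side of (3.1) is at most $C\epsilon^2\omega$, with $C$ independent of $K$. Hence $F(x,\cdot)$ is superharmonic for $K\ge C$.

Next, (2.2) for $V$ gives
$$V_\pm(x,z)\ge V_\pm(x-\zeta,z-\zeta)+\int_0^\zeta(1\pm\epsilon_1)\,p\big(z-s\pm d(x-s)\big)\,ds .$$
The function $x\chi$ satisfies the same inequality with integrand $p(z-s)$. By Hölder's inequality, $F(x,z)-F(x-\zeta,z-\zeta)$ is at least
$$e^\eta\int_0^\zeta\Big[(1-\epsilon_1^2)\,p(z-s+d)\,p(z-s-d)\Big]^{(1-\eta)/2}p(z-s)^\eta\,ds ,$$
where $d=d(x-s)$. The second derivative of $\log p(z)$ is $\gamma\gamma'/p-\gamma^2/p^2$, which is bounded. The last expression is therefore at least $e^{\eta-C\epsilon^2}W(\zeta,p(z))$. This proves the claim.

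By Lemma 2.2, $V\le F$. Taking logarithms and using (2.3), on compact subsets of $\mathcal O$ we get
$$\log V_++\log V_--2\log V\ge-C\epsilon^2 .$$
At a point of such a set, every small increment can be written as $(\epsilon_1x,d(x))$, with $\epsilon$ comparable to its length. Since $\log V$ is locally bounded, it is locally semiconvex, and hence so is $V$. This is statement 1.

Superharmonicity now gives $V_{zz}\le cV-bV_z\le C$ locally. Thus $V_z$ exists everywhere and is locally Lipschitz in $z$, locally uniformly in $x$. As $V$ is continuous, $V_z$ is jointly continuous.

### 3.2 Mixed derivative

We now use the coordinates $(x,q)$, where $q=z-x$. A sale leaves $q$ unchanged, so $Z$ becomes $\partial_x$. The operator $\mathcal L$ acts in $q$, with coefficients evaluated at $q+x$. Define
$$\pi=ZV-p\ge0,\qquad h=-\mathcal LV\ge0,\qquad \Sigma=\mathcal Lp+b'V_q-c'V .$$
The first two functions are locally bounded and the third is continuous.

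First, $h\pi=0$ almost everywhere, by the usual Perron argument. By Alexandrov's theorem, $V$ has a second order expansion at almost every point. Suppose that $h>0$ and $\pi>0$ at such a point. Add a small positive definite quadratic to the expansion to obtain a polynomial $\varphi$. In a small closed ball we have $\mathcal L\varphi<0$ and $Z\varphi>p$, and $\varphi>V$ except at the center. For small $\delta>0$, replace $V$ by $\min\{V,\varphi-\delta\}$ in this ball. The two conditions of Definition 2.1 are local and are preserved by minima. We obtain a smaller supersolution, contrary to Lemma 2.2.

Second, $V_{xq}$ is locally square integrable. By Section 3.1, the mollifications $V^\delta$ satisfy locally
$$(V^\delta_{xq})^2\le(V^\delta_{xx}+C)(V^\delta_{qq}+C)\le C'(V^\delta_{xx}+C).$$
The integral of the right side over a rectangle is bounded, because $V_x$ is bounded.

Consequently almost every $x$ is *good*, in the following sense. The derivative $V_x(x,q)$ exists and $h\pi=0$ for almost every $q$, and $\pi(x,\cdot)$ has a continuous version, which we use from now on. At a good $x$, the map $x\mapsto h(x,\cdot)$ is differentiable in distributions, with
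$$\partial_xh=-\mathcal L\pi-\Sigma.\tag{3.2}$$
On the open set $\{\pi(x,\cdot)>0\}$ we have $h(x,\cdot)=0\le h(x',\cdot)$ for all $x'$. Hence $\partial_xh=0$ and $\mathcal L\pi=-\Sigma$ on that set.

For $\delta>0$, the function $(\pi-\delta)^+$ vanishes near $\{\pi=0\}$. On $\{\pi>0\}$ it is the maximum of two $C^2$ solutions of $\mathcal Lf\ge-\Sigma^+$. It therefore satisfies this inequality on the whole line. Letting $\delta\to0$ and using (3.2),
$$\mathcal L\pi\ge-\Sigma^+,\qquad \partial_xh\le\Sigma^+-\Sigma.\tag{3.3}$$

The first inequality shows that $e^{\int b}\pi_q+Cq$ is locally nondecreasing in $q$. A large positive slope of $\pi$ would then persist to the right, and a large negative slope to the left. Since $\pi$ is locally bounded, $\pi_q$ is locally bounded, uniformly over good $x$ in a compact set. Thus $V_{xq}$ and $V_{qq}$ are both locally bounded, which gives statement 2.

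Return to the coordinates $(x,p)$. By statement 2, $V_x^\pm(x,\cdot)$ are continuous. If they differ at some price, they differ at a rational price. For each rational price this happens at only countably many $x$. A semiconvex function is differentiable wherever both partial derivatives exist, so statement 3 follows. This completes the proof of Theorem 3.1.

### 3.3 Dependence on the price model

**Lemma 3.3.** *Let $(\mu_n,\sigma_n)$ and $(\mu,\sigma)$ belong to $\mathcal B$. Suppose that $(\mu_n,\sigma_n)\to(\mu,\sigma)$ uniformly, together with first derivatives. Then $V_n\to V$ and $\Sigma_n\to\Sigma$ locally uniformly in $\mathcal O$.*

*Proof.* The same $\chi=e^{\theta p}/\theta$ and $\omega=\delta\gamma^2$ satisfy $\mathcal L_n\chi\le-\omega\chi$ for all large $n$. Also $|b_n-b|=o(1)\gamma$ and $|c_n-c|=o(1)\gamma^2$ uniformly. Fix $\eta\in(0,1)$. Lemma 3.2 with $f_+=f_-$, together with Hölder's inequality, shows that $V^{1-\eta}(x\chi)^\eta$ is a supersolution for model $n$ when $n$ is large. Thus $V_n\le V^{1-\eta}(x\chi)^\eta$, and the same holds with $V$ and $V_n$ exchanged. By (2.3), $V_n\to V$ locally uniformly.

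The inequalities $\mathcal L_nV_n\le0$ give, as in Section 3.2, a local bound on $\partial_zV_n$ that is uniform in $n$. They then give $\partial_z^2V_n\le C$. So $\partial_zV_n$ lies between its forward and backward difference quotients of step $t$, up to an error $Ct$. Since $V_z$ is continuous, $\partial_zV_n\to V_z$ locally uniformly. The convergence of $\Sigma_n$ follows. ∎

## 4 Prescribed singularities

A *profile* is a smooth even function $T$ on $\mathbb R$, nondecreasing on $[0,\infty)$, with $T(0)=0<T(1)$. Given $x_0,\varepsilon>0$, put
$$\xi(s)=x_0+\varepsilon T(s),\qquad x_1=\xi(1).$$
For $x_0\le x\le x_1$, let $S^-(x)$ and $S^+(x)$ be the smallest and the largest $s\in[0,1]$ with $\xi(s)=x$.

**Theorem 4.1.** *Let $\gamma$ satisfy (2.1) and let $T$ be a profile. There are a price model, numbers $x_0,p_0>0$ and $\varepsilon\in(0,1]$, and a smooth function $\ell$ on $[x_0,x_1]\times[0,1]$ with $\ell_s(x,s)>0$ for $s>0$, such that*
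$$V_x^\pm(x,p_0)=\ell\big(x,S^\pm(x)\big)\,V(x,p_0),\qquad x_0<x<x_1.\tag{4.1}$$
*The model agrees with an arithmetic Brownian motion outside a compact subinterval of $(0,\infty)$, and it has the same function $U$ as that Brownian motion. If $\gamma$ is not convex, we can arrange that $U(x,p)=xp$.*

The proof opens a new component of the continuation region inside the trade region of a Brownian model. In a suitable price coordinate $y$, its boundary will be exactly the curve $x=\xi(y)$.

### 4.1 Modification of the price model

Suppose that we are given an arithmetic Brownian motion with generator $A^0$, and a locally Lipschitz supersolution $G$ for it on $[0,\bar x]$. Suppose also that there are $x_0\in(0,\bar x)$, an open interval $J\subset(0,\infty)$, a point $p_0\in J$ and a constant $c_0>0$ with the following properties.

**(a)** On $(0,\bar x]\times J$, $G$ is $C^2$, $G>0$, $G_p>0$ and $ZG=p$. Near $(x_0,p_0)$ it is smooth.

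**(b)** The function $\kappa=(G_{pp}-c_0G)/G_p$ satisfies $\kappa(x,p)\le\kappa(x_0,p)$ on $(0,x_0]\times J$, and $\kappa_x(x_0,p_0)>0$.

**(c)** Every price model that agrees with $A^0$ outside a compact subset of $J$ has $V\ge G$ for $x\le\bar x$.

**Proposition 4.2.** *Assume (a)–(c). For every profile and every sufficiently small $\varepsilon$, there is a price model that agrees with $A^0$ outside a compact subset of $J$, has $V=G$ for $x\le x_0$, and satisfies (4.1) with $\ell$ as in Theorem 4.1.*

*Proof.* **Coordinates.** Let $L_0=\partial_p^2-\kappa(x_0,p)\partial_p-c_0$. Then
$$L_0G(x,\cdot)=G_p\,\big(\kappa(x,\cdot)-\kappa(x_0,\cdot)\big).\tag{4.2}$$
In particular $H=G(x_0,\cdot)$ solves $L_0H=0$. Let $H_1$ be a second solution, with $H_1(p_0)=0<H_1'(p_0)$. The function $y=H_1/H$ has a positive derivative, and we use it as a coordinate. For any function $f$ of $y$,
$$L_0(Hf)=H\,(dy/dp)^2f''.$$
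Multiply $H_1$ by a large constant, so that $|y|\le2$ is a compact subinterval of $J$ on which $G$ is smooth and $\kappa_x>0$ for $x$ near $x_0$. Put $g(x,y)=G/H$. By (4.2), on $|y|\le2$,
$$g(x_0,\cdot)=1,\qquad g_{yy}\le0\ \text{ for }0<x\le x_0,\qquad g_{xyy}(x_0,\cdot)>0.\tag{4.3}$$

For $x$ near $x_0$ and $|s|\le2$ define
$$\ell(x,s)=\frac{g_x(x,s)+g_x(x,-s)}{g(x,s)+g(x,-s)},\qquad m(x,s)=\frac{g_x(x,s)-\ell(x,s)g(x,s)}{s}.$$
The numerator of $m$ is odd in $s$, so both functions are smooth and even in $s$. They are chosen so that
$$D(x,s,y)=\ell(x,s)g(x,y)+m(x,s)y-g_x(x,y)$$
vanishes at $y=\pm s$. By (4.3), there is $a>0$ with $D_{yy}\le-2a$ for $x$ near $x_0$. Hence, for $s\ge0$,
$$D\ge a(s^2-y^2)\ \text{ if }|y|\le s,\qquad D\le0\ \text{ if }|y|\ge s.\tag{4.4}$$
Differentiate the two identities $D(x,s,\pm s)=0$ in $s$ and add them. This gives
$$\ell_s\,\big(g(x,s)+g(x,-s)\big)=D_y(x,s,-s)-D_y(x,s,s)\ge4as .$$
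So $\ell_s>0$ for $s>0$.

**An envelope.** Define $N$ and $M$ on $[-2,2]$ by $N(0)=1$, $M(0)=0$ and
$$N'=-\xi'\,\ell(\xi,s)N,\qquad M'=\xi'\,m(\xi,s)N .$$
Both are smooth and even. Set
$$E(s,y)=N(s)g(\xi(s),y)-M(s)y,\qquad \phi(y)=E(y,y).$$
Then $E_s=-\xi'ND(\xi(s),s,y)$. By (4.4), for all $s\in[0,2]$ and $|y|\le2$,
$$\phi(y)-E(s,y)=\int_{|y|}^s\xi'(r)N(r)D(\xi(r),r,y)\,dr\ge0,\tag{4.5}$$
with equality at $y=\pm s$. The function $\phi$ is smooth, and $\phi\to1$ in $C^2$ as $\varepsilon\to0$.

**The new coefficients.** Let
$$Lf=f''-\rho\,(f-yf'),\qquad \rho=\frac{\phi''}{\phi-y\phi'} .$$
This operator annihilates $\phi$ and $y$. We claim that
$$Lg(x,\cdot)(y)\le0\quad\text{whenever }0<x\le\xi(y),\ |y|<2.\tag{4.6}$$
By (4.5), $\phi-E(y,\cdot)$ has a zero minimum at $y$. This gives (4.6) for $x=\xi(y)$.

Near $x_0$, the ratio $g_{yy}/(g-yg_y)$ has a positive denominator, increases with $x$, and vanishes at $x_0$, by (4.3). We have just seen that it is at most $\rho(y)$ at $x=\xi(y)$. This gives (4.6) for $x_0\le x\le\xi(y)$, and also $\rho\ge0$. For $x\le x_0$, concavity gives $g-yg_y\ge g(x,0)\ge0$, and (4.6) follows again.

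Define $L_1$ by $L_1(Hf)=H(dy/dp)^2Lf$. It has the form $\partial_p^2-a_1\partial_p-c_1$, with smooth coefficients, and $c_1\to c_0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$ we can therefore write $(\beta/c_1)L_1=A^1-\beta$, where $A^1$ has drift $-\beta a_1/c_1$ and variance $2\beta/c_1>0$.

Take a smooth cutoff $0\le\vartheta\le1$, equal to $1$ on $|y|\le3/2$ and supported in $|y|<2$. The new price model is
$$A=\vartheta A^1+(1-\vartheta)A^0 .$$

**Verification.** Take $\varepsilon$ so small that $x_1<\bar x$, and let $\mathcal C=\{|y|<1,\ \xi(y)<x\le x_1\}$. Its section at $x$ is $|y|<s$, where $s=S^-(x)$. For $x\le x_1$ define
$$F=H\,\frac{\phi(y)+M(s)y}{N(s)}\ \text{ on }\mathcal C,\qquad F=G\ \text{ elsewhere}.$$
On each section of $\mathcal C$, $F(x,\cdot)$ is harmonic. By (4.5) it meets $G(x,\cdot)$ at both ends with the same derivative. Outside the section, $(A-\beta)G\le0$, by (4.6) and because $G$ is a supersolution for $A^0$. Hence $F(x,\cdot)$ is superharmonic.

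To check (2.2), write $\bar N(x)=N(S^-(x))$. The substitution $t=\xi(r)$ gives
$$\bar N(x)=\exp\Big(-\int_{x_0}^x\ell(t,S^-(t))\,dt\Big).$$
By (4.4) and (4.5), for $x_0\le x\le x_1$ and $|y|\le2$,
$$F-G=\frac{H}{\bar N}\,I,\qquad I(x,y)=\int_{x_0}^x\bar N(t)\,D(t,S^-(t),y)^+\,dt .$$
In particular $F$ is locally Lipschitz. For small $\varepsilon$ we have $I_x\ge\frac a2(s^2-y^2)$ almost everywhere on $\mathcal C$. Since $|T'(r)|\le C|r|$, we also have there
$$I+|I_y|\le C\big(\xi(s)-\xi(y)\big)\le C\varepsilon(s^2-y^2),$$
with constants independent of $\varepsilon$. Hence $Z(F-G)\ge0$ almost everywhere on $\mathcal C$ for small $\varepsilon$. So $F$ is a supersolution, and $V\le F$.

By (c), $V\ge G$, so $V=F$ outside $\mathcal C$. On a section of $\mathcal C$, $V$ is superharmonic, $F$ is harmonic, and they agree at the ends. Thus $V\ge F$ there too. At $y=0$ we obtain
$$V(x,p_0)=G(x_0,p_0)\exp\int_{x_0}^x\ell(t,S^-(t))\,dt .$$
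The one-sided limits of $S^-$ at $x$ are $S^\pm(x)$, and (4.1) follows. ∎

It remains to find $A^0$ and $G$ for each impact function.

### 4.2 Nonconvex impact

Let $\gamma''(p_0)<0$ for some $p_0>0$. Take an arithmetic Brownian motion with $\mu<0$, for which $U=xp$, and let $G=W$. We have
$$\alpha_p(\zeta,p)=\exp\Big(-\int_0^\zeta\gamma'(\alpha(s,p))\,ds\Big).\tag{4.7}$$
By (2.1), this gives $W_p>0$ and $|W_{pp}|\le CxW_p$ for $0<x\le1$. Hence $(A^0-\beta)W\le0$ for $x\le\bar x$, if $\bar x$ is small, and $W$ is a supersolution. Properties (a) and (c) are immediate.

The function $W/x=p-x\gamma(p)/2+O(x^2)$ is smooth up to $x=0$. So is $\kappa$, and
$$\kappa_x(0,p)=\tfrac12\big[-\gamma''(p)+c_0(\gamma(p)-p\gamma'(p))\big].$$
For small $c_0$ this is positive at $p_0$. Thus (b) holds for small $x_0$ and a short interval $J$.

In the model of Proposition 4.2, $V(x,\cdot)=W(x,\cdot)$ is superharmonic for small $x$. Dividing by $x$ and letting $x\to0$ shows that $p$ is superharmonic. So $U=xp$ in the new model as well.

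### 4.3 Convex impact

Now let $\gamma$ be convex. In this case we take $G$ from a model in which the investor sells gradually.

**The Brownian model.** Take an arithmetic Brownian motion with $\mu>0$. Its increasing harmonic function with $\psi(0)=0$ is a multiple of $e^{\nu_1p}-e^{\nu_2p}$, where $\nu_1>0>\nu_2$ and $\nu_1+\nu_2<0$. The function $\psi''$ increases from a negative value to infinity. Therefore $p/\psi(p)$ has a unique maximum, at a point $r_0>0$, and $\psi''(r_0)>0$.

Normalize $\psi(r_0)=r_0$, so that $\psi'(r_0)=1$. The equation for $\psi$ at $r_0$ gives $\mu<\beta r_0$. We also normalize $z(r_0)=0$.

Consider the smooth function
$$\Theta(v,r)=\frac{r-v\gamma(r)\psi'(r)}{\psi(r)},\qquad 0\le r\le2r_0 .$$
For small $|v|$ it has a unique nondegenerate maximum in $r$. For small $|x|$, let $\Phi$ solve $\Phi'=\max_r\Theta(\Phi,r)$ with $\Phi(0)=0$, and let $R(x)$ be the maximizer. Both functions are smooth, $\Phi'(0)=1$ and $R(0)=r_0$. Implicit differentiation gives
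$$R'(0)=-\gamma(r_0)-\frac{\gamma'(r_0)-\gamma(r_0)/r_0}{\psi''(r_0)}<0,$$
by convexity of $\gamma$. Take $\bar x$ so small that $R'<0$ on $[0,\bar x]$.

**The supersolution.** Put
$$\Pi=Z(\Phi\psi)-p=\psi(p)\big(\Phi'(x)-\Theta(\Phi(x),p)\big),$$
which is nonnegative for $p\le2r_0$. In the coordinates $(x,q)$, the curve $p=R(x)$ is $q=Q(x)$, with $Q(0)=0$ and $Q'<0$. Let $\varsigma=Q^{-1}$. Near the origin, $\Pi$ equals $(x-\varsigma(q))^2$ times a smooth positive function. Define
$$G(x,q)=W(x,q)+\int_0^x\Pi(t,q)\,1_{\{q<Q(t)\}}\,dt .$$
Then $G$ satisfies (2.2), and $ZG=p$ where $p\ge R(x)$. We have $G=\Phi\psi$ for $q\le Q(x)$, and $G=W$ for $q\ge0$. In the wedge $Q(x)\le q\le0$,
$$G=W+\int_0^{\varsigma(q)}\Pi(t,q)\,dt=\Phi\psi-\int_{\varsigma(q)}^x\Pi(t,q)\,dt .$$
The two integrals vanish to third order on the respective sides of the wedge. Hence $G$ is $C^2$, and
$$G=W+\big((x-z)^+\big)^3w(z-x)\qquad\text{for }p\ge R(x),\tag{4.8}$$
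where $w$ is smooth and positive near $0$.

We check superharmonicity in the three regions. For $q\le Q(x)$, $G$ is harmonic.

By (4.7) and convexity of $\gamma$, the function $W(x,\cdot)$ is concave. It vanishes at $0$, so $W\ge pW_p$. Thus, in any price model,
$$(A-\beta)W\le(\mu-\beta p)W_p .\tag{4.9}$$
This settles the region $q\ge0$, where $p\ge r_0$.

In the wedge,
$$Z(A^0-\beta)G=\mu-\beta p+[\gamma\partial_p,A^0]G .$$
The commutator involves only $G_p$ and $G_{pp}$, which tend to $0$ with $x$. For small $\bar x$ the right side is therefore negative. Since $(A^0-\beta)G=0$ on $q=Q(x)$, we get $(A^0-\beta)G\le0$ in the wedge. So $G$ is a supersolution.

**Properties (a) and (b).** For small $z_0>0$ take
$$p_0=p(z_0),\qquad J=\{z_0/2<z<3z_0/2\},\qquad x_0=2z_0,\qquad c_0=1,$$
and reduce $\bar x$ to $3z_0$. Let $\Lambda=6w(0)/\gamma(r_0)^2>0$. In the coordinates $(x,p)$, for $p\in J$ and $z\le x\le\bar x$, (4.8) gives
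$$G=r_0x+O(z_0^2),\qquad G_p=x+O(z_0^2),\qquad G_{pp}=\Lambda(x-z)+O(z_0^2),$$
$$G_x=r_0+O(z_0),\qquad G_{xp}=1+O(z_0),\qquad G_{xpp}=\Lambda+O(z_0).$$
Since $G=W$ for $x\le z$, property (a) follows. For $x>z$ these expansions give
$$G_p^2\,\kappa_x=\Lambda z+O(z_0^2)>0,\qquad \kappa(x_0,p)\ge-r_0+\Lambda/4+O(z_0).$$
For $0<x\le z$ we have $\kappa=-r_0+O(z_0)$. This proves (b) for small $z_0$.

**Property (c).** Any model in (c) agrees with the Brownian motion on $(0,r_0]$. Let $p\le R(x)$, $\zeta=x/n$ and $R_j=R(j\zeta)$. When the investor holds $j\zeta$ shares, let her wait for the price $R_j$ and then sell $\zeta$ shares. The price then lies below $R_{j-1}$.

The expected discount factor for reaching $r$ from $p\le r\le r_0$ is $\psi(p)/\psi(r)$. Her revenue is therefore $\Phi_n\psi(p)$, where $\Phi_0=0$ and
$$\Phi_j\psi(R_j)=\zeta\alpha(\zeta,R_j)+\Phi_{j-1}\psi(\alpha(\zeta,R_j)).$$
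This reads $\Phi_j=\Phi_{j-1}+\zeta\Theta(\Phi_{j-1},R_j)+O(\zeta^2(1+|\Phi_{j-1}|))$. It is an Euler scheme for the linear equation $\Phi'=\Theta(\Phi,R(x))$, so $\Phi_n\to\Phi(x)$. Hence $V\ge G$ for $p\le R(x)$.

For $p>R(x)$, apply (2.2) to $V$ along the sale that reaches the curve $p=R(x)$ or exhausts the inventory. Along this sale $G$ satisfies (2.2) with equality. This proves (c).

**The function $U$.** In the model of Proposition 4.2, $V=W$ on $J$ for $x\le z_0/2$. As in Section 4.2, the new drift is at most $\beta p$ on $J$, and hence on $[r_0,\infty)$. Consider the function equal to $\psi$ below $r_0$ and to $p$ above it. In both models it is $C^1$, superharmonic and at least $p$, and it is attained by stopping on reaching $[r_0,\infty)$. So it equals $U(1,\cdot)$ in both models.

This completes the proof of Theorem 4.1.

## 5 Connection with the problem without impact

For exponential impact, Theorem 3.3 of (Junca, 2010) shows that $U=xp$ implies $V=W$. We can now say exactly how far this implication extends.

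**Theorem 5.1.** *For $\gamma$ satisfying (2.1), the following are equivalent.*

1. *$\gamma$ is convex.*
2. *Every price model with $U=xp$ has $V=W$.*
3. *Every price model with $U=xp$ has $V\in C^1(\mathcal O)$.*

*Proof.* If $U=xp$, then $p$ is superharmonic, that is, $\mu(p)\le\beta p$. For convex $\gamma$, (4.9) shows that $W$ is a supersolution, so $V=W$. Statement 2 implies statement 3 because $W$ is smooth.

If $\gamma$ is not convex, apply Theorem 4.1 to a profile that is constant on $[1/3,2/3]$ and strictly increasing elsewhere on $[0,\infty)$. Then $U=xp$, and (4.1) gives $V_x^-<V_x^+$ at $(\xi(1/2),p_0)$. ∎

## 6 Examples

### 6.1 Choice of the profile

A *modulus* is a nondecreasing function $\varpi:(0,\infty)\to(0,\infty)$ with $\varpi(0+)=0$.

**Corollary 6.1.** *Let $\gamma$ satisfy (2.1). Each of the following occurs on $(x_0,x_1)$ for some model as in Theorem 4.1.*

1. *$V(\cdot,p_0)$ has infinitely many points of nondifferentiability.*
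2. *$V_x(\cdot,p_0)$ is continuous but not locally absolutely continuous.*
3. *For a modulus $\varpi$ given in advance, $V_x(\cdot,p_0)$ is continuous, but at some $x_*$*
$$\limsup_{x\downarrow x_*}\frac{V_x(x,p_0)-V_x(x_*,p_0)}{\varpi(x-x_*)}=\infty .$$

*Proof.* Every closed set $K\subset[1/3,2/3]$ is the zero set in $(0,\infty)$ of $T'$ for some profile. Indeed, take $T'(s)=sk(s^2)$, where $k\ge0$ is smooth and vanishes exactly on $\{s^2:s\in K\}$.

For statement 1, let $K$ have infinitely many components that are nondegenerate intervals. Each gives a different level with $S^-<S^+$, and (4.1) applies.

For statement 2, let $K$ be a Cantor set of positive measure. Then $S=S^-=S^+$ is continuous, and so is $V_x(\cdot,p_0)$. But $S$ maps the null set $\xi(K)$ onto $K$, so it is not locally absolutely continuous. Since $\ell_s>0$, (4.1) expresses $S$ locally as a smooth function of $x$ and $V_x/V$. Hence $V_x(\cdot,p_0)$ is not locally absolutely continuous either.

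For statement 3, choose $T$ strictly increasing on $[0,\infty)$ and so flat at $1/2$ that $t_n=T(\frac12+\frac1n)-T(\frac12)$ satisfies $t_n+\varpi(t_n)\le n^{-2}$ for $n\ge3$. A sum of bump functions with rapidly decreasing heights gives such a $T'$. Let $x_*=\xi(1/2)$. By (4.1), for some $a>0$,
$$V_x(x_*+\varepsilon t_n,p_0)-V_x(x_*,p_0)\ge a/n-Ct_n,$$
while $\varpi(\varepsilon t_n)\le n^{-2}$. ∎

**Remark 6.2.** Statement 2 of Theorem 3.1 cannot be improved to $V_p\in C^1$. If $0<s<1$ and $T'(s)>0$, then (4.4) and (4.5) show that $V-G$, at $x=\xi(s)$, is comparable to $((s-y)^+)^2$ near $y=s$. So $V_{pp}$ jumps there.

### 6.2 Stable jumps

The profiles above are degenerate, so one might expect a small perturbation of the model to restore differentiability. This is not so in general, because a jump is also created when two components of the continuation region merge.

**Theorem 6.3.** *Let $\gamma$ satisfy (2.1), and give $\mathcal B$ the topology of uniform convergence of $\mu,\sigma,\mu',\sigma'$. There is a nonempty open subset of $\mathcal B$ on which $V$ fails to be differentiable at some point of $\mathcal O$. It contains models with real-analytic coefficients.*

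*Proof.* We use the coordinates and notation of Section 3.2. For a rectangle $\mathcal R=[x_0,x'']\times[q_1,q_2]$ and a level $x'\in(x_0,x'')$, put
$$u(x,q)=(V-W)(x,q)-(V-W)(x_0,q)=\int_{x_0}^x\pi(t,q)\,dt .$$
The last equality holds for every $q$, since both sides are continuous in $q$. Consider the following conditions.

- **(i)** $\Sigma>0$ on $\mathcal R$.
- **(ii)** $u(x'',\cdot)>0$ on $[q_1,q_2]$.
- **(iii)** $u(x',q_1)>0$ and $u(x',q_2)>0$, and $V(x',\cdot)$ is not harmonic on $(q_1,q_2)$.

By Lemma 3.3 they define an open subset of $\mathcal B$.

**The conditions force a jump.** By (i) and (3.3), $h$ is nonincreasing in $x$ on $\mathcal R$. Suppose that $u(x,q)>0$, with $q_1<q<q_2$. Then $\pi(t,q)>0$ for some good $t\in(x_0,x)$. So $h(t,\cdot)$ vanishes near $q$, and therefore $h(x,\cdot)$ does too. By (iii), it follows that $u(x',\cdot)$ has a zero in $(q_1,q_2)$.

Let $x^*$ be the last level in $\mathcal R$ at which $u$ has a zero, and let $q^*$ be such a zero. By (ii) and (iii), $x'\le x^*<x''$ and $q_1<q^*<q_2$. The function $u(\cdot,q^*)$ vanishes on $[x_0,x^*]$.

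For $x>x^*$ we have $h=0$ on $(q_1,q_2)$. At good levels, (3.2) then gives $\mathcal L\pi=-\Sigma$. Since $\pi\ge0$ and $\min_{\mathcal R}\Sigma>0$, the maximum principle bounds $\pi(x,q^*)$ below by a positive constant. So $u(\cdot,q^*)$ has left derivative zero and positive right derivative at $x^*$.

**The conditions can be met.** Take the data of Section 4.2 or 4.3, and carry out the construction of the coefficients in Proposition 4.2 with $\varepsilon=0$. Then $\mathcal L=\gamma^2L_0$ near $p_0$. By (4.2) and (b), $G$ is a supersolution on $[0,x_0]$. By (c), $V=G$ for $x\le x_0$ and $V\ge G$ for $x\le\bar x$. At $(x_0,p_0)$,
$$\Sigma=Z(\mathcal LG)=\gamma^2G_p\kappa_x>0 .$$
Choose a small rectangle $\mathcal R$, with this point inside its side $x=x_0$, on which (i) holds and $\mathcal LG>0$ for $x>x_0$. On $\mathcal R$ we have $u=V-G$. Wherever $\mathcal LG>0$, the nonnegative function $V-G$ is strictly superharmonic, and hence positive. This gives (ii).

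Now lower the drift by a small smooth bump that is positive at $p_0$ and supported strictly between the prices $p(q_1+x_0)$ and $p(q_2+x_0)$. Conditions (i) and (ii) persist by Lemma 3.3. Since $G_p>0$, $G$ is still a supersolution on $[0,x_0]$. So we still have $V(x_0,\cdot)=G(x_0,\cdot)$ and $u=V-G$.

The function $V(x_0,\cdot)$ is no longer harmonic on $(q_1,q_2)$. By continuity, neither is $V(x',\cdot)$ for $x'$ near $x_0$. For such $x'$, the points $(x',q_1)$ and $(x',q_2)$ lie outside the support of the bump. There $\mathcal LG>0$, and so $u>0$. This gives (iii).

Finally, the coefficients are constant outside a compact interval. Extend them by these constants to $\mathbb R$ and convolve with a narrow Gaussian. The result is a real-analytic model in the same open subset of $\mathcal B$. ∎

## 7 Conclusions

For smooth nondegenerate data satisfying (2.1) and (G), and with no fixed cost, the only second derivative of the value function that can be locally unbounded is $V_{xx}$, and it is locally bounded below. For every impact function in our class, $V_{xx}(\cdot,p_0)$ can have atoms or a Cantor part, and atoms can survive perturbation of the model. A verification theorem for general price diffusions therefore cannot assume a $C^1$ value function, even with exponential impact. Smoothness of $U$ does not prevent this: for nonconvex $\gamma$ it happens with $U=xp$.

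We have not treated positive fixed costs. We also do not know whether the levels at which $V(\cdot,p_0)$ is not differentiable can be dense in an interval.

## Appendix A. Proof of Lemma 3.2

For locally Lipschitz $v$, the inequality $\mathcal Le^v\le0$ is equivalent, in distributions, to $v''+v'^2+bv'-c\le0$. Let $v_\pm=\log f_\pm$ and $v_0=\log\chi$, and put
$$v=(1-\eta)\frac{v_++v_-}2+\eta v_0,\qquad m=\frac{v_+'+v_-'}2,\qquad n=\frac{v_+'-v_-'}2 .$$
Add the inequalities for $v_+,v_-,v_0$ with weights $\frac{1-\eta}2,\frac{1-\eta}2,\eta$, and use the identity
$$(1-\eta)(m^2+n^2)+\eta v_0'^2-v'^2=(1-\eta)\big[n^2+\eta(m-v_0')^2\big].$$
We obtain
$$v''+v'^2+bv'-c\le-\eta\omega+(1-\eta)\Big[-n^2-\tfrac{b_+-b_-}{2}\,n-\eta(m-v_0')^2+(b-\bar b)m+\bar c-c\Big].$$
Completing the squares in $n$ and in $m-v_0'$ bounds the bracket by the left side of (3.1). The right side is therefore nonpositive. ∎

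## References

R. Almgren and N. Chriss. Optimal execution of portfolio transactions. *Journal of Risk*, 3:5–39, 2000.

D. Bertsimas and A. W. Lo. Optimal control of execution costs. *Journal of Financial Markets*, 1:1–50, 1998.

I. A. Blank, M. K. Korten and C. N. Moore. The Hele-Shaw problem as a "Mesa" limit of Stefan problems: existence, uniqueness, and regularity of the free boundary. *Trans. Amer. Math. Soc.*, 361, 2009. arXiv:math/0410131.

X. Chen and S. Qian. Regularity of concave singular control value functions. arXiv:2609.23028, 2026.

K. Colaneri, Z. Eksi, R. Frey and M. Szölgyenyi. Optimal liquidation under partial information with price impact. *Stochastic Process. Appl.*, 130, 2020. arXiv:1606.05079.

S. Dayanik and I. Karatzas. On the optimal stopping problem for one-dimensional diffusions. *Stochastic Process. Appl.*, 107:173–212, 2003.

T. De Angelis, G. Ferrari and J. Moriarty. A nonconvex singular stochastic control problem and its related optimal stopping boundaries. *SIAM J. Control Optim.*, 53, 2015. arXiv:1405.2442.

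G. Ferrari and T. Koch. An optimal extraction problem with price impact. *Appl. Math. Optim.*, 83, 2021. arXiv:1812.01270.

X. Guo and P. Tomecek. A class of singular control problems and the smooth fit principle. *SIAM J. Control Optim.*, 47, 2009.

X. Guo and M. Zervos. Optimal execution with multiplicative price impact. *SIAM J. Financial Math.*, 6, 2015.

M. Junca. Optimal execution strategy in the presence of permanent price impact and fixed transaction cost. arXiv:1007.0199, 2010.

D. G. Schaeffer. Some examples of singularities in a free boundary. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4), 4, 1977.
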